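# Natural proofs against depth-three modular circuits imply worst-case sparse interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish a natural proofs barrier, classical and quantum, for circuits that contain only modular counting gates. Suppose that polynomial-size $\mathsf{MOD}_2\circ\mathsf{MOD}_3\circ\mathsf{MOD}_2$ circuits admit a quantum natural property or a non-trivial quantum learner. We prove that quantum circuits of size $\mathrm{poly}(N)$ can then recover *every* polynomial over $\mathbb F_3$ with $\mathrm{polylog}(N)$ monomials from its $N$ values on the cube $\{\pm1\}^{\log N}$, after a random quarter of the values has been erased. Depth three is optimal, since depth-two circuits of these gates have a natural property. Similarly, a quantum natural property against constant-depth $\mathsf{MOD}_6$ circuits would correct every error of polylogarithmic weight in random quasi-abelian codes of rate $1/2$ over $\mathbb F_3[\mathbb Z_2^{\log N}]$, a problem used in cryptography.

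The proof has two parts. A reversible walk on four states turns functions that look random on most of their domain into functions that look random on all of it, at the cost of one layer of gates. A worst-case to average-case reduction then turns distinguishers for sparse polynomials into a single decoder for all of them.

## 1 Introduction

Algorithms for a circuit class often yield lower bounds against it. Arunachalam, Grilo, Gur, Oliveira and Sundaram [AGGOS21] proved this for quantum learning: a learner for a class $\mathfrak C$ that slightly outperforms brute force or Fourier sampling gives a quantum natural property against $\mathfrak C$, and hence a lower bound for $\mathsf{BQE}$. They asked whether such a property exists against $\mathsf{ACC}^0$ (their Question 2), and proposed $\mathsf{SYM}^+$ circuits, torus polynomials and symmetric rank as ways to find one.

The known natural proofs end well below $\mathsf{ACC}^0$. They handle any constant depth when there is one prime modulus [Raz87, Smo87]. With two primes, we know of no superpolynomial lower bound for a function in $\mathsf{NP}$ even at depth three, and even without AND and OR gates. These circuits are conjectured to be too weak to compute the AND of their inputs. The pseudorandom functions obtained from factoring or lattices [NR04, BPR12] use majority gates, so they do not explain the difficulty. We therefore ask:

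> *How many layers of modular counting can a quantum learner get through?*

We show that the answer is two, unless a basic interpolation problem has small circuits.

**Main result (Informal).** *A quantum natural property against $\mathsf{MOD}_2\circ\mathsf{MOD}_3\circ\mathsf{MOD}_2$ circuits yields polynomial-size quantum circuits that recover every sparse polynomial over $\mathbb F_3$ from a random three quarters of its truth table.*

### 1.1 Main result

**Modular circuits.** A $\mathsf{MOD}_m$ gate outputs $1$ if the number of ones among its inputs is divisible by $m$. Constants and repeated wires are allowed, so $\mathsf{MOD}_2$ and $\mathsf{MOD}_3$ gates are special cases of $\mathsf{MOD}_6$ gates. Size is the number of gates. The class $\mathsf{CC}^0[6]$ consists of polynomial-size constant-depth circuits of $\mathsf{MOD}_6$ gates alone.

**Sparse interpolation.** Let $N=2^d$. A function $f\colon\mathbb F_2^d\to\mathbb F_3$ is *$t$-sparse* if
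$$f(x)=\sum_{j=1}^t\alpha_j(-1)^{\langle \ell_j,x\rangle}\qquad(\alpha_j\in\mathbb F_3,\ \ell_j\in\mathbb F_2^d).$$
Equivalently, $f$ is a polynomial with at most $t$ monomials on $\{\pm1\}^d$. We consider two problems.

* **Problem I (erasures).** A set $S$ contains each point independently with probability $3/4$. Given $S$ and $f|_S$, find the $t$-sparse function $f$.
* **Problem II (quasi-abelian decoding).** The function $a\colon\mathbb F_2^d\to\mathbb F_3$ is uniformly random. Given the tables of $a$ and $e+as$, find the $t$-sparse functions $e$ and $s$.

Under the Fourier transform, Problem II is syndrome decoding with parity-check matrix $(1,a)$ over $\mathbb F_3[\mathbb Z_2^d]$. This is the index-two QA-SD problem of Bombar, Couteau, Couvreur and Ducros [BCCD23].

We say that a problem is *solvable in the worst case at sparsity $t$* if there are quantum circuits of size $\mathrm{poly}(N)$ with the following guarantee. With probability $1-o(1)$ over $S$ (respectively $a$), the circuit recovers **every** $t$-sparse secret with probability at least $2/3$.

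**Theorem 1 (Depth three).** *Suppose that for every $k$ there is a quantum natural property against $\mathsf{MOD}_2\circ\mathsf{MOD}_3\circ\mathsf{MOD}_2$ circuits of size $n^k$. Then, for every $b\in\mathbb N$, Problem I is solvable in the worst case at sparsity $d^b$. The same holds with permutation branching programs of width four and length $n^k$ in place of the circuits.*

**Theorem 2 (Constant depth).** *There is a constant $D$ for which the following holds. Suppose that for every $k$ there is a quantum natural property against $\mathsf{MOD}_6$ circuits of depth $D$ and size $n^k$. Then, for every $b\in\mathbb N$, Problem II is solvable in the worst case at sparsity $d^b$.*

The natural properties may be non-uniform. If they are classical, so are the decoders. Depth two and width three have natural properties unconditionally (Appendix A), so Theorem 1 places the barrier at the first possible depth and width.

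Every function in $\mathsf{ACC}^0$ has quasi-polynomial $\mathsf{SYM}^+$ circuits [BT94], hence low symmetric rank [Wil18], and is $1/n$-approximated by a torus polynomial of polylogarithmic degree [BHLR19]. With Theorem 2.2 below, we obtain the following.

**Corollary 3.** *Assume that, for some $b$, one of the two problems is not solvable in the worst case at sparsity $d^b$. Then there is no quantum natural property and no non-trivial quantum learner for $\mathsf{CC}^0[6]$, for $\mathsf{ACC}^0$, or for the three larger classes just mentioned. If Problem I is the hard one, this already holds at depth three.*

Under this assumption, Question 2 of [AGGOS21] and Problem 7.5 of [GNO26] have negative answers.

**On the assumption.** Theorems 1 and 2 are unconditional reductions. The barrier is conditional, and both problems have been studied less than LPN or LWE. Problem II underlies existing cryptographic proposals. Problem I is the natural erasure variant, but we do not know of it as a stated cryptographic assumption.

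Information-set decoding takes time exponential in $t$ on both problems. Attacks that exploit the group structure have broken concrete QA-SD parameters [BDHV25, Jou26], and small exponents $b$ should not be trusted. We know of no algorithm that runs in polynomial time for every $b$. Since our decoders recover all secrets, the barrier survives any attack that depends on a particular distribution of secrets, or that only distinguishes.

### 1.2 Techniques

#### 1.2.1 From most of the domain to all of it

A sparse function is not pseudorandom, because the Fourier transform of its full table reveals it. Suppose, however, that it looks random on a random three quarters of the domain. We want to use it in a computation that ignores the remaining quarter.

Keep a state $\sigma\in\mathbb F_4$ at each point $x$, let $\omega$ generate $\mathbb F_4^*$, and apply the step
$$\sigma\longmapsto \omega^{g(x)}\sigma+1 .$$
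When $\sigma=0$, the value $g(x)$ is not used. So if the states are independent and uniform, the step reads $g$ on a random set of density $3/4$, and we may treat $g$ as random. The step is a permutation, so the states remain uniform and we can repeat it with a fresh $g$.

After $n$ steps, each state is almost independent of its starting value. One random table has become two, which doubles the domain. Starting from one point, $n$ doublings give a function on $\{0,1\}^n$. All the steps are affine maps of $\mathbb F_4$, so their composition is a single sum of powers of $\omega$. This sum is a depth-three circuit.

#### 1.2.2 From distinguishers to a worst-case decoder

A natural property rejects every small circuit. The argument above therefore gives a distinguisher for *every distribution* of sparse functions. We apply it to sums of random affine restrictions of sparse functions. A minimax argument then produces one circuit that, for every $f$ and almost every $x$, slightly prefers $f(x)$ to both wrong values.

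The preference is tiny, and the decoder has only one erasure pattern with which to amplify it. We resolve this by running the circuit on subspaces of dimension $d/10$. Each point lies in few of them, so the average preference is concentrated well enough for a union bound over all $f$. A rank argument corrects the remaining errors.

### 1.3 Directions and open problems

**Question 1.** *Can the barrier be based on unstructured LPN or on LWE?*

**Question 2.** *Does Theorem 1 hold when only a small constant fraction of the values is kept?*

Our circuits have polynomial size, so the question in [AGGOS21] about learning linear-size circuits remains open. Our results also leave open whether $\mathsf{BQE}\not\subseteq\mathsf{ACC}^0$ can be proved by an argument that is not natural, as was done for $\mathsf{NEXP}$ [Wil14].

### 1.4 Related work

Razborov and Rudich [RR97] showed that pseudorandom functions in a class preclude natural proofs against it. The closest work to ours is by Boneh, Ishai, Passelègue, Sahai and Wu [BIPSW18]. They introduced candidates that mix moduli $2$ and $3$, including a weak pseudorandom function based on sparse polynomials over $\mathbb F_3$ and a strong one of depth three. The security of those candidates is conjectured directly. To our knowledge, Theorems 1 and 2 give the first barrier for purely modular circuits that follows by reduction from a search problem.

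Ding, Jain and Komargodski [DJK26] convert weak pseudorandom functions into strong ones while preserving depth up to a constant factor, provided the depth is at least logarithmic. Loff, Sherif, Talebanfard and Ugazio [LSTU26] prove an unconditional barrier for properties computable in $\mathsf{AC}^0$. The relation between QA-SD and sparse interpolation from random points is due to Bouillaguet, Delaplace, Hamdad and Vergnaud [BDHV25].

Several of our ingredients have earlier sources.

* The doubling tree follows [GGM86] and the range extension of Maurer and Sjödin [MS07], which feeds outputs back as inputs. Here the value fed back has constant size and moves under a solvable group.
* Multiplication in solvable groups by modular gates is from [BT88]. Barrington's theorem [Bar89] gives the known barrier at width five.
* Section 4 adapts Yao's hybrid argument [Yao82] and the minimax proof of the hard-core lemma [Imp95]. It also uses the Hankel-rank idea from sparse interpolation [BOT88].
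* Natural properties were turned into learners with membership queries in [CIKK16], and minimax was used to relate learning and pseudorandomness in [OS17]. Our decoders cannot query the missing values.

**Organization.** Section 2 fixes notation. Section 3 proves Theorems 1 and 2 from a decoding theorem. Section 4 develops the tools for that theorem, and Section 5 proves it.

## 2 Preliminaries

### 2.1 Quantum natural properties

Quantum circuits use a fixed finite gate set and are run only on classical inputs. The *advantage* of a circuit on two distributions is the absolute difference of its acceptance probabilities. Distance between distributions means total variation distance. Throughout, $n$ and $d$ are sufficiently large.

A *permutation branching program* of width $w$ has $w$ states, a start state and a set of accepting states. Each instruction reads one input bit and applies one of two permutations of the states.

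**Definition 2.1.** A *quantum natural property* against a class $\mathfrak C$ is a family of quantum circuits of size $2^{O(n)}$ on $n$-variable truth tables. For every large $n$, it accepts each function in $\mathfrak C$ with probability at most $1/3$, and it accepts at least half of all functions with probability at least $2/3$.

This is the promise notion of [AGGOS21] with uniformity dropped. After a majority vote over constantly many runs, the property has advantage at least $1/3$ between a random function and any distribution on $\mathfrak C$.

**Theorem 2.2 ([AGGOS21, Theorem 3.1]).** *There is a constant $C$ such that the following holds for every constructive $\beta(n)\in[C2^{-n/2},1/2]$. Suppose that $\mathfrak C$-circuits of size $n^k$ can be learned under the uniform distribution with quantum membership queries, with success probability $1/100$, error $1/2-\beta$, and time $\beta^22^n/(Cn)$. Then there is a quantum natural property against these circuits.*

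We call such a learner *non-trivial*.

We also use McDiarmid's inequality. If $Z$ is a function of $N$ independent variables, and changing one variable changes $Z$ by at most $\kappa$, then $\Pr[Z\le \mathbb EZ-u]\le\exp(-2u^2/(N\kappa^2))$.

### 2.2 Views

We treat both problems together. Each is specified by a dimension $c$ and a distribution $\Lambda$ of *labels* in $\mathbb F_3^c$.

* **Case I.** Here $c=1$. The label is $1$ with probability $3/4$ and $0$ otherwise.
* **Case II.** Here $c=2$. The label is $(1,a)$ for a uniform $a\in\mathbb F_3$.

A *view* of $g\colon X\to\mathbb F_3^c$ is the list $(\lambda_x,\langle\lambda_x,g(x)\rangle)_{x\in X}$, with independent labels $\lambda_x\sim\Lambda$. The *null view* is the view of a uniformly random function. Let $\mathcal P_t^d$ be the set of functions $\mathbb F_2^d\to\mathbb F_3^c$ whose coordinates are $t$-sparse. Both problems ask to recover $f\in\mathcal P_t^d$ from its view.

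Let $\Gamma$ be the trivial group in Case I. In Case II, let it consist of the three maps $M_\beta(e,s)=(e+\beta s,s)$. Replacing every label $(1,a)$ by $(1,a-\beta)$, and keeping the values, turns a view of $g$ into a view of $M_\beta g$. We call this *relabelling*.

Affine substitutions preserve $t$-sparsity. Sparsities add under sums, and an element of $\Gamma$ at most doubles sparsity. Finally, $|\mathcal P_t^d|\le(3N)^{2t}$.

## 3 Decoders from natural properties: an approach via reversible walks

### 3.1 Distinguishers for views from distinguishers for truth tables

In each case we define a state space $\Sigma$, a label $\lambda(\sigma)$ for each state, and a step $\pi_w\colon\Sigma\to\Sigma$ for each $w\in\mathbb F_3^c$.

* **Case I.** Let $\Sigma=\mathbb F_4$. The label of $\sigma$ is $1$ if $\sigma\ne0$ and $0$ otherwise. Let $\pi_w(\sigma)=\omega^w\sigma+1$.
* **Case II.** Let $\Sigma=\mathbb F_3^2$ and $\lambda(a,b)=(1,a)$. Let $\pi_{(e,s)}(a,b)=(b+e+as,\,-a)$, a Feistel round.

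**Lemma 3.1.** *The following hold in both cases.*

1. *Every $\pi_w$ is a permutation.*
2. *The label of a uniform state has distribution $\Lambda$, and $\pi_w(\sigma)$ is determined by $\sigma$ and $\langle\lambda(\sigma),w\rangle$.*
3. *From any state, $n$ steps with independent uniform $w$ end within distance $3^{1-n}$ of uniform.*

*Proof.* The first two items follow from the definitions. In Case II, two steps already give a uniform state, and later steps preserve uniformity.

In Case I, state $0$ moves to $1$, and every other state moves to a uniform element of $\mathbb F_4\setminus\{1\}$. Let $p_j$ be the probability of state $0$ after $j$ steps. Then $p_{j+1}=(1-p_j)/3$, so $|p_j-1/4|\le3^{-j}$. After $n$ steps, state $1$ has probability $p_{n-1}$ and the other states are equally likely. The distance from uniform is therefore $|p_{n-1}-1/4|$. ∎

**Construction 3.2.** Let $\mu$ be a distribution on functions $\mathbb F_2^n\to\mathbb F_3^c$. Choose a uniform state $\sigma_0$ and independent keys $g_{i,j}\sim\mu$ for $i,j\in[n]$. On input $x$, start at $\sigma_0$ and perform rounds $i=1,\dots,n$:

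* If $x_i=0$, leave the state unchanged.
* If $x_i=1$, let $y=x_1\cdots x_{i-1}0\cdots0$ and apply $\pi_{g_{i,1}(y)},\dots,\pi_{g_{i,n}(y)}$ in this order.

Let $F(x)\in\Sigma$ be the final state.

**Lemma 3.3.** *Suppose a quantum circuit of size $s$ distinguishes the table of $F$ from a uniform $\Sigma$-valued table with advantage $\eta$. Then a quantum circuit of size $s+2^{O(n)}$ distinguishes the view of $g\sim\mu$ from the null view with advantage at least $(\eta-3(2/3)^n)/n^2$.*

*Proof.* Let $F_i(u)$ be the state after $i$ rounds on an input with prefix $u\in\{0,1\}^i$. For $i\in[n]$ and $0\le j\le n$, define a hybrid table $H_{i,j}$ by replacing $F_{i-1}$ and $g_{i,1},\dots,g_{i,j}$ with independent uniformly random functions. The later keys are drawn from $\mu$. Thus $H_{1,0}$ is the table of $F$. Let $H_{n+1,0}$ be a uniform table.

In $H_{i,n}$, the state $F_i(u0)$ is uniform, and $F_i(u1)$ is obtained from it by $n$ random steps. These pairs are independent for different $u$. By Lemma 3.1(3), $H_{i,n}$ is within distance $2^{i-1}3^{1-n}$ of $H_{i+1,0}$. These distances sum to at most $3(2/3)^n$. Hence the circuit has the claimed advantage on some pair $H_{i,j-1},H_{i,j}$.

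We generate this pair from a view $(\lambda_y,z_y)_y$. For each $u\in\{0,1\}^{i-1}$, with $y=u0\cdots0$, proceed as follows.

1. Choose $\tau_u$ uniformly among the states with label $\lambda_y$. This will be the state just before step $j$ of round $i$.
2. Choose $w_{u,1},\dots,w_{u,j-1}$ uniformly. Run these steps backwards from $\tau_u$ to obtain $F_{i-1}(u)$, and set $F_i(u0)=F_{i-1}(u)$.
3. Compute step $j$ from $\tau_u$ and $z_y$, using Lemma 3.1(2).

Complete round $i$ and all later rounds with keys drawn from $\mu$.

The states $\tau_u$ are uniform, and they are independent of one another, of the $w$'s and of the function being viewed. Since the steps are permutations, the same is true of the states $F_{i-1}(u)$. Therefore a view of $g\sim\mu$ produces exactly $H_{i,j-1}$, with $g_{i,j}=g$, and the null view produces exactly $H_{i,j}$. By averaging, we can hardwire all random choices of the reduction, including the tables of the keys. ∎

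In particular, if views of $\mu$ are pseudorandom, then so is the entire table of $F$.

### 3.2 Computing the walk with modular gates

We use two facts. First, a bit $b$ equals $(-1)^b-1$ in $\mathbb F_3$, so an input variable is $2$-sparse. Second, if $P$ is $t$-sparse, the predicate $[P(x)=0]$ is a $\mathsf{MOD}_3$ gate over at most $t$ $\mathsf{MOD}_2$ gates. Indeed, each character equals $2G-1$ for a $\mathsf{MOD}_2$ gate $G$.

Let $\mathrm{Tr}(z)=z+z^2$ be the trace from $\mathbb F_4$ to $\mathbb F_2$.

**Lemma 3.4.** *Suppose all keys lie in $\mathcal P_t^n$.*

1. *In Case I, $\mathrm{Tr}(F)$ has a $\mathsf{MOD}_2\circ\mathsf{MOD}_3\circ\mathsf{MOD}_2$ circuit of size $O(n^2t)$, and a width-four permutation branching program of length $O(n^3t)$.*
2. *In Case II, every Boolean function of the state $F(x)$ has a $\mathsf{MOD}_6$ circuit of size $\mathrm{poly}(n,t)$ whose depth is an absolute constant.*

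*Proof.* (1) Number the potential steps $1,\dots,K$, where $K=n^2$. If step $k$ belongs to round $i$ and has key $g$, put
$$b_k=x_i,\qquad w_k=x_i\cdot g(x_1\cdots x_{i-1}0\cdots0).$$
Then $w_k$ is $2t$-sparse, and step $k$ acts as $\sigma\mapsto\omega^{w_k}\sigma+b_k$ whether or not the round is skipped. Writing $u_k=\sum_{l>k}w_l$, we get
$$F=\sigma_0\,\omega^{u_0}+\sum_{k=1}^K b_k\,\omega^{u_k}
=\sigma_0\,\omega^{u_0}+\sum_{k=1}^K\left(\omega^{1+u_k}+\omega^{1+b_k+u_k}\right),$$
because $b=\omega+\omega^{1+b}$ in $\mathbb F_4$ for $b\in\{0,1\}$.

So $F$ is a sum of at most $2K+1$ terms $\omega^{P(x)}$, and the exponents $P$ together use $O(Kt)$ characters. Since $\mathrm{Tr}(\omega^P)=[P\ne0]$, the bit $\mathrm{Tr}(F)$ is the parity of these predicates. A constant input to the top gate absorbs the negations.

For the branching program, use the states $\mathbb F_4$ and the permutation $\varphi(\sigma)=\sigma^2$. Conjugating multiplication by $\omega^\alpha$ with $\varphi$ gives multiplication by $\omega^{-\alpha}$. To multiply by $\omega^{\alpha(-1)^{\langle\ell,x\rangle}}$, apply $\varphi^{x_i}$ for each $i$ in the support of $\ell$, multiply by $\omega^\alpha$, and apply the same maps $\varphi^{x_i}$ again. Adding $b_k$ takes one instruction. Each step thus takes $O(nt)$ instructions.

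(2) The steps lie in the solvable group $\mathbb F_3^2\rtimes\mathrm{SL}_2(\mathbb F_3)$, which has order $216$. Any function of $O(1)$ bits is $O(1)$-sparse, and so has a constant-size $\mathsf{MOD}_3\circ\mathsf{MOD}_2$ circuit. We can therefore compute an encoding of each step in constant depth.

It remains to compute all prefix products of a sequence $h_1,\dots,h_K$ in a fixed solvable group whose order divides $216$. We use induction on the order. A minimal normal subgroup $E$ is an elementary abelian $p$-group with $p\in\{2,3\}$. Compute the prefix products modulo $E$ and lift them to fixed coset representatives $r_k$, with $r_0=1$. Then
$$h_1\cdots h_k=(r_0h_1r_1^{-1})\cdots(r_{k-1}h_kr_k^{-1})\,r_k .$$
Each bracket lies in $E$ and depends on $O(1)$ computed bits. The product of the brackets is a coordinatewise sum modulo $p$, which $\mathsf{MOD}_p$ gates compute. ∎

### 3.3 Natural properties yield worst-case decoders

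The remaining component is proved in Section 5.

**Theorem 3.5 (Worst-case decoding from distinguishers).** *Fix one of the two cases. Let $t\le\mathrm{poly}(d)$, $n=\lfloor d/10\rfloor$ and $t'=8\cdot10^6\,nt^3$. Suppose there is a bound $s=2^{O(n)}$ such that, for every distribution $\mu$ on $\mathcal P_{t'}^n$, some quantum circuit of size $s$ distinguishes the view of $g\sim\mu$ from the null view with advantage at least $n^{-4}$. Then the corresponding problem is solvable in the worst case at sparsity $t$.*

*Proof of Theorems 1 and 2.* Let $t=d^b$, so that $t'\le\mathrm{poly}(n)$. Let $\mu$ be any distribution on $\mathcal P_{t'}^n$.

For Theorem 1, Lemma 3.4(1) places $\mathrm{Tr}(F)$ in the class, with size or length $n^k$ for a constant $k$ independent of $\mu$. The trace of a uniform table is a uniform Boolean table. So the natural property distinguishes $F$ from uniform with advantage at least $1/3$.

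For Theorem 2, take $n$ independent copies of $F$, and let $h(x)$ be the parity of the number of copies whose first coordinate at $x$ is zero. By Lemma 3.4(2), $h$ has polynomial size and an absolute constant depth $D$. If all copies are replaced by uniform tables, then $h$ is within distance $(2/3)^n$ of a uniform table. Replacing the copies one at a time, we obtain a circuit that distinguishes one copy from uniform with advantage at least $1/(4n)$.

In both cases, Lemma 3.3 gives the distinguisher required by Theorem 3.5. ∎

## 4 Technical tools

Throughout Sections 4 and 5 we assume the hypothesis of Theorem 3.5 and set
$$\varepsilon=10^{-6}t^{-2},\qquad k=4n/\varepsilon,\qquad\gamma=4^{-n}.$$
Note that $t'=2tk$.

A *scorer* $Q$ is a quantum circuit that takes a view $V$ on $\mathbb F_2^n\setminus\{0\}$ and a value $v\in\mathbb F_3$. We write $Q(V,v)$ for its acceptance probability. Our arguments use only these probabilities, so we never need to fix a measurement outcome.

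### 4.1 Scoring a missing value

**Lemma 4.1.** *Let $\mu$ be a distribution on $\mathcal P_{t'}^n$ that is invariant under $\Gamma$ and under translations of the domain. There is a scorer $T$ of size $2^{O(n)}$ such that*
$$\mathbb E\big[T(V,g(0)_1)-T(V,r)\big]\ge n^{-4}2^{-n}.$$
*Here $g\sim\mu$, $V$ is its view, $g(0)_1$ is the first coordinate of $g(0)$, and $r\in\mathbb F_3$ is uniform and independent.*

*Proof.* Take a distinguisher for $\mu$, negating its output if necessary so that it favours views of $\mu$. Replace the values $g(y)$ by independent uniform vectors, one point at a time. At some point $y^*$, the acceptance probability drops by at least $n^{-4}2^{-n}$. The scorer can perform the earlier replacements itself, and we fix them by averaging.

Also by averaging, fix the label $\lambda^*$ at $y^*$. It is nonzero, since a zero label gives no drop. We now have a circuit that, given the view at the other points, prefers $\langle\lambda^*,g(y^*)\rangle$ to a uniform element. Translate and relabel so that $y^*=0$ and $\lambda^*$ is the first unit vector. These operations preserve $\mu$. ∎

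### 4.2 One scorer for all sparse functions

Let $\Theta=\mathbb F_2^d\times\Gamma\times\{1,-1\}$. For $f\in\mathcal P_t^d$ and $\theta=(x,M,\Delta)\in\Theta$, choose a uniform matrix $A\in\mathbb F_2^{d\times n}$ and define the *local function*
$$g(y)=Mf(x+Ay).$$
Let $V$ be a view of $g$, and let $v=g(0)_1=(Mf(x))_1$. Define
$$\mathrm{adv}_Q(f,\theta)=\mathbb E_{A,V}\big[Q(V,v)-Q(V,v+\Delta)\big].$$

**Lemma 4.2.** *There is a scorer $Q$ of size $\mathrm{poly}(N)$ such that, for every $f\in\mathcal P_t^d$, we have $\mathrm{adv}_Q(f,\theta)\ge2\gamma$ for all but an $\varepsilon$ fraction of $\theta\in\Theta$.*

*Proof.* Consider the following finite zero-sum game. The first player picks $f\in\mathcal P_t^d$ and a set $H\subseteq\Theta$ of density at least $\varepsilon$. The second picks a scorer $Q$ of size at most $2^{Cn}$, for a large constant $C$, and receives $\mathbb E_{\theta\in H}\,\mathrm{adv}_Q(f,\theta)$. We first show that every mixed strategy $\nu$ of the first player has a reply with payoff at least $3\gamma$.

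Independently for $i=1,\dots,k$, draw $(f_i,H_i)\sim\nu$ and a bit $\xi_i$ that equals $1$ with probability $\varepsilon$. Then draw $\theta_i=(x_i,M_i,\Delta_i)$ so that, given $(f_i,H_i)$:

* $\theta_i$ is uniform in $\Theta$; and
* conditioned also on $\xi_i=1$, it is uniform in $H_i$.

This is possible because $H_i$ has density at least $\varepsilon$.

Let $g_i$ be the local function of $(f_i,\theta_i)$, with an independent matrix $A_i$, and let $g=\sum_ig_i\in\mathcal P_{t'}^n$. The distribution of $g$ is invariant under translations and under $\Gamma$, since the $x_i$ and $M_i$ are uniform. Let $T$ be the scorer from Lemma 4.1, and let $V$ be a view of $g$.

Take independent fair bits $\kappa_1,\dots,\kappa_k$ and put
$$v^{(j)}=g(0)_1+\sum_{i\le j}\xi_i\kappa_i\Delta_i,\qquad p_j=\mathbb E\,T(V,v^{(j)}).$$
Condition on everything except the $\kappa_i$. The two nontrivial Fourier coefficients of the distribution of $v^{(k)}$ then have modulus $2^{-\sum_i\xi_i}$, which also bounds its distance from uniform. The expectation of this bound is $(1-\varepsilon/2)^k\le e^{-2n}$. Hence $p_0-p_k\ge n^{-4}2^{-n-1}$.

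The values $v^{(j-1)}$ and $v^{(j)}$ differ only when $\xi_j=\kappa_j=1$. So for some $j$,
$$\mathbb E\big[T(V,v^{(j-1)})-T(V,v^{(j-1)}+\Delta_j)\ \big|\ \xi_j=1\big]
=\frac{2}{\varepsilon}(p_{j-1}-p_j)\ge\frac{n^{-4}2^{-n}}{4n}\ge3\gamma .$$
By averaging, fix all data with index $i\ne j$. A view of $g_j$ now becomes a view of $g$ upon adding $\langle\lambda_y,\sum_{i\ne j}g_i(y)\rangle$ to the value at each $y$. Moreover, $v^{(j-1)}$ equals $g_j(0)_1$ plus a fixed constant. Composing $T$ with these two operations gives the required reply to $\nu$.

By the minimax theorem, some distribution on scorers has payoff at least $3\gamma$ against every pair $(f,H)$. For each $f$, the set of $\theta$ on which its expected advantage is below $3\gamma$ must therefore have density less than $\varepsilon$.

Finally, sample $R=O(\gamma^{-2}td)$ scorers from this distribution, with $R$ a power of two. By Hoeffding's inequality and a union bound, some sample approximates the expected advantage to within $\gamma$ for all $(f,\theta)$. Let $Q$ run a uniformly chosen member of this sample. ∎

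### 4.3 Self-correction of sparse functions

**Lemma 4.3.** *Let $f\colon\mathbb F_2^d\to\mathbb F_3$ be $\tau$-sparse. Given a table that differs from $f$ on at most a $1/(5000\tau^2)$ fraction of points, a randomized algorithm recovers $f$ in time $\mathrm{poly}(N,\tau)$ with probability at least $0.99$.*

*Proof.* Fix $x$ and let $m=20\tau-1$. Choose $u_0,\dots,u_m,v_1,\dots,v_m$ independently and uniformly, and put $v_0=x+u_0$. Consider the matrix $B_{ij}=f(u_i+v_j)$, in which $B_{00}=f(x)$. Every other entry is evaluated at a uniform point, so the given table is correct on all of them except with probability at most $0.08$.

We have
$$B_{ij}=\sum_{l=1}^{\tau}\alpha_l(-1)^{\langle\ell_l,u_i\rangle}(-1)^{\langle\ell_l,v_j\rangle}.$$
Among any $m+1$ vectors in $\mathbb F_3^\tau$, at most $\tau$ lie outside the span of the others. Apply this to the independent, identically distributed vectors $((-1)^{\langle\ell_l,u_i\rangle})_l$. By symmetry, row $0$ of $B$ is a combination of the other rows except with probability at most $1/20$. The same holds for column $0$.

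The algorithm finds any coefficients $p_i$ such that $B_{0j}=\sum_{i\ge1}p_iB_{ij}$ for all $j\ge1$, and outputs $\sum_{i\ge1}p_iB_{i0}$. Outside the bad events, such coefficients exist. The relation extends to $j=0$ because column $0$ is a combination of the other columns. So the output is $f(x)$ with probability at least $0.82$. Take a majority of $O(d)$ trials at every $x$. ∎

## 5 A worst-case decoder

*Proof of Theorem 3.5.* Let $Q$ be the scorer from Lemma 4.2. The decoder receives a view of $f\in\mathcal P_t^d$ with labels $\boldsymbol\lambda=(\lambda_z)_z$. For $x\in\mathbb F_2^d$, $M\in\Gamma$ and $A\in\mathbb F_2^{d\times n}$, let $V_{x,M,A}$ consist of the entries at the points $x+Ay$ with $y\ne0$, relabelled according to $M$.

**The decoder.**

1. For all $x$, $M$ and $v\in\mathbb F_3$, estimate $\mathbb E_A\,Q(V_{x,M,A},v)$ to within $\gamma/3$.
2. Let $\tilde f_M(x)$ be the value $v$ with the largest estimate.
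3. Apply Lemma 4.3 with $\tau=2t$ to each table $\tilde f_M$.

With $O(\gamma^{-2}d)$ runs of $Q$ per estimate, all estimates are accurate with probability at least $0.99$. The total size is $\mathrm{poly}(N)$.

**Almost all label sequences work for every $f$.** Fix $f$ and $\theta=(x,M,\Delta)$, and let $v=(Mf(x))_1$. Consider
$$Z_{f,\theta}(\boldsymbol\lambda)=\mathbb E_A\big[Q(V_{x,M,A},v)-Q(V_{x,M,A},v+\Delta)\big].$$
When $A$ is injective, $V_{x,M,A}$ is distributed as a view of the local function. This fails with probability at most $2^n/N$. Since $2^n\le N^{1/10}$,
$$\big|\mathbb E_{\boldsymbol\lambda}Z_{f,\theta}-\mathrm{adv}_Q(f,\theta)\big|\le 2^{n+1}/N\le\gamma/2 .$$

For each $y\ne0$, the point $x+Ay$ is uniform. Changing one label, together with the value it reveals, therefore changes $Z_{f,\theta}$ by at most $2^{n+1}/N$. McDiarmid's inequality gives
$$\Pr_{\boldsymbol\lambda}\big[Z_{f,\theta}<\mathrm{adv}_Q(f,\theta)-\gamma\big]\le\exp\!\Big(-\frac{\gamma^2N}{8\cdot4^n}\Big)\le\exp\big(-N^{2/5}/8\big).$$
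There are at most $6N(3N)^{2t}=2^{\mathrm{poly}(d)}$ pairs $(f,\theta)$. Hence, with probability $1-o(1)$ over $\boldsymbol\lambda$, we have $Z_{f,\theta}\ge\mathrm{adv}_Q(f,\theta)-\gamma$ for all pairs simultaneously. Fix such a $\boldsymbol\lambda$.

**Correctness.** Let $f\in\mathcal P_t^d$ be arbitrary. By Lemma 4.2, $Z_{f,\theta}\ge\gamma$ for all but an $\varepsilon$ fraction of $\theta$. For each $M$, this inequality therefore holds for both signs $\Delta$ at all but a $2|\Gamma|\varepsilon\le6\varepsilon$ fraction of points $x$. At those points, accurate estimates give $\tilde f_M(x)=(Mf(x))_1$.

The function $(Mf)_1$ is $2t$-sparse, and $6\varepsilon\le1/(5000(2t)^2)$. So Step 3 recovers $(Mf)_1$ for every $M$, with total failure probability at most $0.04$. In Case I, this function is $f$. In Case II, we obtain $e$ and $e+s$, and hence $s$. A Walsh–Hadamard transform over $\mathbb F_3$ gives the coefficients. ∎

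Every operation in the reduction is classical except for the calls to the natural property. This proves the classical versions of Theorems 1 and 2 as well.

## A On depth two and width three

We recall the standard rank argument. Split the variables into two halves, fixing one variable if $n$ is odd, and regard a truth table as an $m\times m$ matrix with $m=2^{\lfloor n/2\rfloor}$. Accept if its rank exceeds $m/10$ over both $\mathbb F_2$ and $\mathbb F_3$. This test runs in time $2^{O(n)}$. It rejects at most $2\cdot3^{m^2/5}$ matrices, so it accepts almost every function.

Consider a depth-two circuit with $s$ gates, each of type $\mathsf{MOD}_2$ or $\mathsf{MOD}_3$. Every input to the top gate has a matrix with at most three distinct rows, so the sum $L$ of these inputs has rank $O(s+n)$. A top $\mathsf{MOD}_p$ gate computes $1-L^{p-1}$ entrywise over $\mathbb F_p$, and this matrix has rank $O((s+n)^2)$.

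Every permutation of three states is an affine map of $\mathbb F_3$. Unrolling a width-three program of length $s$, as in Lemma 3.4, shows that its final state is $(2s+1)$-sparse. Acceptance is a polynomial of degree at most two in that state, so its matrix has rank $O(s^2)$ over $\mathbb F_3$.

The test is therefore a classical natural property against both models for all $s\le2^{n/5}$.
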